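# An elementary proof of the random coding bound on the error exponent of classical-quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holevo conjectured that Gallager's random coding exponent is achievable over classical-quantum channels. Renes, and independently Li and Yang, proved this by way of entropic duality and privacy amplification. The later direct proofs by Cheng and Liu rest on an operator layer cake theorem, or on log-majorization and Epstein's concavity theorem. We give a proof of about one page, for all channels with discrete input and finite-dimensional output and for all rates.

The decoder is the square-root measurement of the output states raised to the power $1/(1+s)$. Its analysis needs only Jensen's inequality, the resolvent identity, and the usual integral formula for $x^s$. The resulting error bound holds at every blocklength and for every $s\in(0,1]$, with prefactor $1/s$. For $s<1$ this prefactor is larger than the sharp one of Cheng and Liu, but it has no effect on the exponent.

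## 1 Introduction

The error exponent $E(W,R)$ is the speed at which the error probability of the best codes of rate $R$ decays with the number of uses of a channel $W$. For a classical-quantum (CQ) channel, which turns an input $y$ into a quantum state $\varphi(y)$, it is governed by

$$
E_0(s,P,W):=-\log \operatorname{Tr}\Big[\Big(\sum_y P(y)\,\varphi(y)^{\frac1{1+s}}\Big)^{1+s}\Big],\qquad E_0(s,W):=\sup_P E_0(s,P,W), \tag{1}
$$

where $P$ ranges over input distributions. The random coding bound states that

$$
E(W,R)\ \ge\ \sup_{s\in[0,1]}\ E_0(s,W)-sR. \tag{2}
$$

For commuting outputs this is Gallager's theorem [1]. Burnashev and Holevo proved it for pure outputs and conjectured it in general [2, 3]. Dalai's sphere-packing bound [4] shows that it cannot be improved above a critical rate.

The general case was settled by Renes [5] and by Li and Yang [6]. Both use entropic duality to convert Hayashi's bound on privacy amplification [7] into a coding bound for uniform inputs. They then reach other input distributions by distribution shaping or by the method of types. Renes left open the problem of finding a direct argument.

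Cheng and Liu have since given two. The first [8] uses the decoder of Beigi and Tomamichel [9], which is built from the derivative of the operator logarithm. An operator layer cake theorem decomposes the binary version of this decoder into Holevo–Helstrom tests, so that results on hypothesis testing can be applied. The second [10] obtains the optimal constant in the key inequality and also covers the square-root measurement. It uses a superoperator representation, Epstein's concavity theorem, and two log-majorization theorems.

Here we prove (2), for discrete inputs and finite-dimensional outputs, with none of these tools. The idea can be seen in the commuting case. Suppose a decoder gives weight $a$ to the true message and total weight $b$ to its competitors, and picks a message with probability proportional to its weight. It errs with probability $b/(a+b)\le (b/a)^s$, and Gallager's bound follows by averaging. The work in [8, 10] goes into finding an operator version of this scalar inequality. We instead give up a factor $1/s$ and insert an intermediate term:

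$$
\frac{b}{a+b}\ \le\ \frac1s\Big[\Big(\frac{a+b}{a}\Big)^{s}-1\Big]\ \le\ \frac1s\Big(\frac ba\Big)^{s}. \tag{3}
$$

Each half of (3) has an operator version with a proof of a few lines. The first half involves only $a$ and the sum $a+b$, and it can be checked one eigenvector at a time. The second half is the subadditivity of $x^s$. This fails as an operator inequality, but it holds under exactly the trace that the first half produces.

Section 2 fixes notation and recalls the facts about matrix powers that we use. Section 3 derives the theorem from a one-shot bound, which is proved in Section 4. Section 5, which is not needed for the theorem, applies the same bound to compression and to affine codes.

## 2 Mathematical setup

### 2.1 Channels and codes

A CQ channel $W$ assigns to each letter $y$ of a finite or countable alphabet $\mathcal Y$ a density operator $\varphi(y)$ on a finite-dimensional Hilbert space. Over $n$ uses, the word $y^n$ produces $\varphi(y^n)=\varphi(y_1)\otimes\cdots\otimes\varphi(y_n)$. A code $\mathcal C$ with $M$ messages is a list of words $y^n(1),\dots,y^n(M)$. Its error probability is

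$$
P_{\rm error}(W^{\otimes n}\circ\mathcal C):=\min_{\Lambda}\frac1M\sum_{m=1}^M\operatorname{Tr}\big[\varphi(y^n(m))(I-\Lambda_m)\big],
$$

the minimum being over POVMs. Let $P_{\rm error,min}(n,R)$ be the infimum of this quantity over codes with $M\ge 2^{nR}$, and set

$$
E(W,R):=\liminf_{n\to\infty}\ -\tfrac1n\log P_{\rm error,min}(n,R).
$$

Logarithms are to base two. The definition in [5] has a limit superior, so a lower bound on our $E(W,R)$ applies to that one too.

### 2.2 Matrix powers

Negative powers are taken on the support, and we write $t+X$ for $tI+X$. We use two basic properties of the operator order: if $X\le Y$ and $Z\ge0$ then $\operatorname{Tr}[XZ]\le\operatorname{Tr}[YZ]$, and if $0<X\le Y$ then $Y^{-1}\le X^{-1}$.

For $X\ge0$ and $0<s<1$,

$$
X^s=c_s\int_0^\infty X(t+X)^{-1}\,t^{s-1}\,dt=c_s\int_0^\infty\big(I-t(t+X)^{-1}\big)\,t^{s-1}\,dt, \tag{4}
$$

where $c_s^{-1}=\int_0^\infty t^{s-1}(1+t)^{-1}dt$. On an eigenvector with eigenvalue $x>0$, this is the substitution $t\mapsto xt$.

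A textbook consequence [11, Chapter V] is operator concavity: for a bounded random matrix $X\ge0$ and $0<s\le1$,

$$
\mathbb E[X^s]\le(\mathbb E X)^s. \tag{5}
$$

To see this for $s<1$, put $Z=t+X$ and $\bar Z=\mathbb EZ$. Then $\mathbb E[Z^{-1}]-\bar Z^{-1}=\mathbb E[(Z^{-1}-\bar Z^{-1})Z(Z^{-1}-\bar Z^{-1})]\ge0$, and (5) follows from (4).

## 3 Main result: The random coding bound for CQ channels

**Theorem 3.1.** *Let $W$ be a CQ channel with a finite or countable input alphabet and a finite-dimensional output, and let $R\ge0$. Then*

$$
E(W,R)\ \ge\ \sup_{s\in[0,1]}\ E_0(s,W)-sR.
$$

*More precisely, for every $n\ge1$, every input distribution $P$ and every $s\in(0,1]$, there is a code $\mathcal C$ with $\lfloor2^{nR}\rfloor+1$ messages such that*

$$
P_{\rm error}(W^{\otimes n}\circ\mathcal C)\ \le\ \tfrac1s\,2^{-n(E_0(s,P,W)-sR)}. \tag{6}
$$

*Proof.* We use the following one-shot bound, which is proved in Section 4.

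> **Lemma 3.2.** *Let $s\in(0,1]$ and let $\rho_1,\dots,\rho_M\ge0$ be operators on a finite-dimensional Hilbert space. Define*
> $$A_m=\rho_m^{\frac1{1+s}},\qquad S=\sum_{m}A_m,\qquad \Lambda_m=S^{-1/2}A_mS^{-1/2}.$$
> *Then for every $m$,*
> $$\operatorname{Tr}[\rho_m(I-\Lambda_m)]\ \le\ \tfrac1s\operatorname{Tr}[A_m(S-A_m)^s]. \tag{7}$$

The $\Lambda_m$ form a POVM on the support of $S$, which contains the support of every $\rho_m$. They may be completed arbitrarily on its orthogonal complement.

Draw $M=\lfloor2^{nR}\rfloor+1$ codewords independently from $P^{\otimes n}$, and apply the lemma to their output states. With $\theta=\sum_yP(y)\varphi(y)^{1/(1+s)}$ we have $\mathbb EA_m=\theta^{\otimes n}$. The operator $S-A_m$ is independent of $A_m$ and has mean $(M-1)\theta^{\otimes n}$. By (7) and (5),

$$
\begin{aligned}
\mathbb E\operatorname{Tr}[\rho_m(I-\Lambda_m)]
&\le\tfrac1s\operatorname{Tr}\big[\theta^{\otimes n}\,\mathbb E[(S-A_m)^s]\big]\\
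&\le\tfrac1s(M-1)^s\operatorname{Tr}\big[(\theta^{\otimes n})^{1+s}\big]\\
&\le\tfrac1s\,2^{nsR}\,2^{-nE_0(s,P,W)}.
\end{aligned}
$$

The same bound holds for the average over $m$, so some code satisfies (6).

Letting $n\to\infty$ gives $E(W,R)\ge E_0(s,P,W)-sR$ for all $P$ and all $s\in(0,1]$. For $s=0$ this inequality reads $E(W,R)\ge0$, which is trivial. Taking the supremum over $P$ and $s$ finishes the proof. $\square$

## 4 One-shot error probability bound

We now prove the operator versions of the two inequalities in (3). All operators are finite-dimensional.

**Lemma 4.1.** *Let $0\le A\le S$ and $s>0$, and put $\Lambda=S^{-1/2}AS^{-1/2}$. Then*

$$
\operatorname{Tr}[A^{1+s}(I-\Lambda)]\ \le\ \tfrac1s\big(\operatorname{Tr}[AS^s]-\operatorname{Tr}[A^{1+s}]\big).
$$

*Proof.* Let $|u\rangle$ be a unit eigenvector of $A$ with eigenvalue $a>0$. It lies in the support of $S$, and

$$
\langle u|\Lambda|u\rangle
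\ \ge\ a\,\langle u|S^{-1/2}|u\rangle^2
\ \ge\ \Big(\frac{\langle u|S^s|u\rangle}{a^s}\Big)^{-1/s}
\ \ge\ 1-\frac1s\Big(\frac{\langle u|S^s|u\rangle}{a^s}-1\Big).
$$

The first step uses $A\ge a|u\rangle\langle u|$. The second is the scalar Jensen inequality for the convex function $x^{-1/(2s)}$, applied to the spectral distribution of $S^s$ in the state $|u\rangle$. The third bounds the convex function $x^{-1/s}$ by its tangent at $x=1$.

Rearranging and multiplying by $a^{1+s}$ gives

$$
a^{1+s}\langle u|(I-\Lambda)|u\rangle\ \le\ \tfrac1s\big(a\langle u|S^s|u\rangle-a^{1+s}\big).
$$

Now sum over an orthonormal eigenbasis of the support of $A$. $\square$

The next inequality is known, since it follows from Hölder's inequality and the norm inequality of Birman, Koplienko and Solomyak [12] and Ando [13]. We prove it directly.

**Lemma 4.2.** *For $A,N\ge0$ and $s\in(0,1]$,*

$$
\operatorname{Tr}[A(A+N)^s]\ \le\ \operatorname{Tr}[A^{1+s}]+\operatorname{Tr}[AN^s].
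$$

*Proof.* For $s=1$ this is an equality. For $s<1$, use (4) and the resolvent identity

$$
(t+N)^{-1}-(t+A+N)^{-1}=(t+N)^{-1}A\,(t+A+N)^{-1}
$$

to obtain

$$
\begin{aligned}
\operatorname{Tr}\big[A\big((A+N)^s-N^s\big)\big]
&=c_s\int_0^\infty\operatorname{Tr}\big[A(t+N)^{-1}A\,(t+A+N)^{-1}\big]\,t^s\,dt\\
&\le c_s\int_0^\infty\operatorname{Tr}\big[A^2(t+A)^{-1}\big]\,t^{s-1}\,dt\\
&=\operatorname{Tr}[A^{1+s}].
\end{aligned}
$$

The inequality uses first $A(t+N)^{-1}A\le A^2/t$ and then $(t+A+N)^{-1}\le(t+A)^{-1}$. The last line is (4) again. $\square$

*Proof of Lemma 3.2.* Since $\rho_m=A_m^{1+s}$, Lemma 4.1 and then Lemma 4.2 with $N=S-A_m$ give

$$
\operatorname{Tr}[\rho_m(I-\Lambda_m)]\ \le\ \tfrac1s\big(\operatorname{Tr}[A_mS^s]-\operatorname{Tr}[A_m^{1+s}]\big)\ \le\ \tfrac1s\operatorname{Tr}[A_m(S-A_m)^s].\qquad\square
$$

This completes the proof of Theorem 3.1.

## 5 Bounds for compression and affine codes

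The duality method of [5] also yields bounds for compression with quantum side information and for structured codes. Because Lemma 3.2 does not require normalized states, it yields them too.

**Corollary 5.1.** *Let $Z$ have distribution $P$ on a finite set, and let a finite-dimensional system $B$ be in the state $\varphi(z)$ when $Z=z$. Let $f$ be a random function into a set of size $L$, chosen independently of $Z$, with $\Pr[f(z)=f(z')]\le1/L$ whenever $z\ne z'$. For every $s\in(0,1]$, the least error probability in recovering $Z$ from $f(Z)$ and $B$ satisfies*

$$
\mathbb E_f\,P_{\rm error}\ \le\ \tfrac1s\,L^{-s}\operatorname{Tr}[\Theta^{1+s}],\qquad\Theta:=\sum_z\big(P(z)\varphi(z)\big)^{\frac1{1+s}}.
$$

*Proof.* Put $A_z=(P(z)\varphi(z))^{1/(1+s)}$, and let $N_z$ be the sum of $A_{z'}$ over all $z'\ne z$ with $f(z')=f(z)$. Applying Lemma 3.2 within each fibre of $f$ bounds the error by $\frac1s\sum_z\operatorname{Tr}[A_zN_z^s]$.

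By assumption $\mathbb EN_z\le\Theta/L$. The map $X\mapsto X^s$ preserves the operator order, by (4), so (5) gives $\mathbb E[N_z^s]\le L^{-s}\Theta^s$. Summing over $z$ proves the claim. $\square$

Now let $W$ have input alphabet $\mathbb F_q^n$, let $Q$ be the uniform distribution, and fix $1\le k<n$. Write $z=(v,w)\in\mathbb F_q^k\times\mathbb F_q^{n-k}$ and take $f(v,w)=w-vT$, where $T_{ij}=t_{j-i}$ is a uniformly random $k\times(n-k)$ Toeplitz matrix.

If $v\ne0$ and $v_i$ is its first nonzero entry, then $(vT)_j$ equals $v_it_{j-i}$ plus terms involving only $t_r$ with $r<j-i$. Hence $vT$ is uniformly distributed. Since $f$ is linear and $f(0,w)=w$, the corollary applies with $L=q^{n-k}$.

The fibres of $f$ are equally likely under $Q$. Each is an affine code with $q^k$ codewords and generator matrix $(I\ \ T)$. Moreover, $\operatorname{Tr}[\Theta^{1+s}]=q^{ns}2^{-E_0(s,Q,W)}$. So for each $s\in(0,1]$, one of these codes satisfies

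$$
-\log P_{\rm error}(W\circ\mathcal C)\ \ge\ E_0(s,Q,W)-s\log q^k-\log\tfrac1s.
$$

This is the one-shot bound of [5] without its penalty for the number of distinct eigenvalues of the joint input-output state.

## 6 Discussion

The only step that needs more than scalar convexity and the operator concavity (5) is Lemma 4.2, and there the weight $A$ inside the trace matters. The operator inequality $(A+N)^s\le A^s+N^s$ is false for $0<s<1$. If $A$ and $N$ project onto unit vectors whose overlap has modulus $c\in(0,1)$, then $A^s+N^s=A+N$ has the eigenvalue $1-c<(1-c)^s$. The detour through $\operatorname{Tr}[AS^s]$ works because it calls for subadditivity only when tested against $A$.

The cost of the detour is the prefactor. Cheng and Liu prove (7) with the optimal constant $s^s(1-s)^{1-s}$ in place of $1/s$ [10, Proposition 5], and they also treat infinite-dimensional outputs. The finite-blocklength form of the Burnashev–Holevo conjecture asks for a constant independent of $s$. That form was proved in [8], and our argument does not recover it. It would be interesting to know whether a proof as short as the one above can give a bounded constant as $s\to0$.

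## Related work

Theorem 3.1 and Corollary 5.1 follow from the results of [8, 10], and the bound on the exponent is due to [5, 6]. The contribution here is the proof, specifically the splitting (3) and its realization by Lemmas 4.1 and 4.2, which to our knowledge is new.

Decoding with powers of the output states is taken from [8, 9, 10]. The averaging in Section 3 is Gallager's, in the operator form used in [8]. Bounding the square-root measurement by keeping only diagonal terms goes back to the analysis of pure-state codes [14, 2]; see also [15, 16].

Averaged over messages, the intermediate term in Section 4 is a function of the Petz–Rényi conditional entropy of the message given the output. The classical relations between that entropy and the error probability are studied by Sason and Verdú [17]. A scalar estimate similar to (3), with the same factor $1/s$, appears in Hayashi's privacy amplification bound [7], where noncommutativity is handled by pinching. Ricard [18] uses a similar resolvent argument to prove a companion of Lemma 4.2 for $s\ge1$.
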